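# Source Identification without Separation, up to Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ product distributions on $n$ bits need not be identifiable. We show that it is always nearly identifiable. If two such mixtures generate the same distribution, their components can be coupled so that the expected parameter discrepancy, *summed over all $n$ bits*, is $O(\log^4 k)$. No separation, rank condition or lower bound on the weights is assumed. Earlier methods give $O(\sqrt{k\log k})$, and $\Omega(\log k)$ is unavoidable. If the two distributions are only $\varepsilon$-close, with $\varepsilon\le 1/(2n)$, the discrepancy is at most $\mathrm{polylog}(nk)\,\bigl(1+\sqrt{n/\log(1/\varepsilon)}\bigr)$. Up to the logarithmic factor, this is the rate for conditionally identically distributed bits. The proof uses complex-valued synthetic bits and a random polynomial that glues local multilinear approximations together.

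## 1 Introduction

This paper bounds how far apart two mixtures of $k$ binary product distributions can be when they have the same statistics. We measure distance by transporting the components of one source to those of the other, charging the $\ell_1$ distance between their vectors of $n$ conditional probabilities. The distance is at most polylogarithmic in $k$, whatever the value of $n$. So the conditional probabilities of an average observable are determined to within $\mathrm{polylog}(k)/n$, even when there are far too few observables for exact identification.

In the model, a hidden variable $H\in[k]$ has distribution $\pi$. Conditional on $H$, the observable bits $X_1,\dots,X_n$ are independent, with $\mathbf m_{ij}=\Pr[X_i=1\mid H=j]$. To *learn* the mixture is to find some source with approximately the right statistics, which is always possible [FOS08, CM19]. To *identify* it is to recover $(\pi,\mathbf m)$.

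Exact identification needs a hypothesis. Generic sources are identifiable from $O(\log k)$ observables [AMR09]. In the worst case, $2k-1$ separated observables suffice [TMM18], where $X_i$ is separated if $\mathbf m_{i1},\dots,\mathbf m_{ik}$ are distinct, and fewer may not [RSS14]. Gordon, Mazaheri, Rabani and Schulman [GMRS21] made this criterion quantitative and algorithmic, and [GJMRS24] obtained near-optimal sample complexity. The method of [GMRS21] builds *synthetic bits* that act as independent copies of an observable. This reduces the problem to the *power* case, in which all rows of $\mathbf m$ are equal.

The power case has a property that this reduction does not carry over. When $n<2k-1$, identification fails only slightly. The bits reveal $n$ moments of the common bias, and by Jackson's theorem these determine its distribution to within $O(1/n)$ [LRSS15, TKV17, VKVK19]. Summed over the $n$ rows, the error is a constant. We ask whether product sources behave in the same way.

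> When a mixture of product distributions is not identifiable, how large can the error be?

We have not found this question treated for general sources. Douglas [Dou01] treats smooth monotone functions of a one-dimensional latent trait as $n\to\infty$. Two known tools give partial answers. Estimating the component of each sample gives the bound $O(\sqrt{n\log k})$. A theorem of Lovitz and Petrov [LP23], that a minimal linear dependence among product tensors involves few factors, allows $n$ to be replaced by $2k-2$. Together they give $O(\sqrt{k\log k})$.

We improve this to $O(\log^4k)$, and we prove a stable version whose dependence on the accuracy of the statistics matches the power case up to logarithmic factors. It follows that any learning algorithm that outputs a $k$-mixture, such as that of [FOS08], approximately identifies every source. For a single linear score of the conditional probabilities we determine the ambiguity up to a constant factor: it is $\Theta(\sqrt{\log k})$. For the full source we leave open the gap between $\log k$ and $\log^4k$. Our bounds are information-theoretic, and we have not optimized constants.

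The difficulty is that only multilinear moments are observable. Multilinear polynomials cannot approximate even $x_1^2$ on the cube, so no Jackson theorem holds there. We use two ideas instead. First, a bit with mean $x_i$ can stand in for a *complex* random variable with mean $x_i$, as long as we only take expectations of entire functions. The variance of this variable is governed by how well $x_i$ can be predicted from other bits, and the total variance drops from $n$ to $O(\log k)$. This already handles linear scores.

The test functions for the full problem are holomorphic only near $\mathbb R^n$, so they yield functions that are only locally close to multilinear. The second idea is to multiply by a random product of affine functions. For small $p>0$, this multiplication cannot shrink a signed sum in $p$-th moment, yet it concentrates the sum on a small $\ell_1$ ball. On that ball, one local approximation is enough.

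## 2 Preliminaries and main theorem

**Notation.** A *$k$-source* is a probability measure $\mu$ on $[0,1]^n$ with at most $k$ atoms. The atoms are the columns of $\mathbf m$ and their masses are the $\pi_j$. The observable distribution $\mathcal D_\mu$ is obtained by drawing $x\sim\mu$ and then independent bits $X_i$ with means $x_i$. Define
$$\mathrm{Tran}(\mu,\nu)=\min\mathbb E\|x-x'\|_1,\qquad \mathrm{Tran}_w(\mu,\nu)=\min\mathbb E|\langle w,x-x'\rangle|,$$
where the minima are over couplings of $x\sim\mu$ and $x'\sim\nu$, and $w\in[-1,1]^n$. Thus $\mathrm{Tran}_w$ compares the distributions of the *score* $\langle w,x\rangle=\sum_iw_ix_i$, and $\mathrm{Tran}_w\le\mathrm{Tran}$. We write $\odot$ for the Hadamard product and $x_A$ for the restriction of $x$ to $A\subseteq[n]$. All implied constants are absolute.

**The observable functionals.** Fix $k$-sources $\mu\ne\nu$ with $d_{TV}(\mathcal D_\mu,\mathcal D_\nu)\le\varepsilon$. Let $K$ be the union of their supports, and put
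$$\sigma=\mu-\nu,\qquad N=2k\ge|K|,\qquad L=\ln(1/\varepsilon).$$
We allow $\varepsilon=0$ and $L=\infty$. For a finitely supported signed measure $\tau$, write $\tau(f)=\sum_x\tau(x)f(x)$. A real multilinear polynomial $P$ satisfies $\mu(P)=\mathbb E_{X\sim\mathcal D_\mu}P(X)$. Hence, with $\|P\|=\max_{[0,1]^n}|P|$,
$$|\sigma(P)|\le2\varepsilon\|P\|.\tag{1}$$

**Main theorem.**

**Theorem 1.** *Let $\mu,\nu$ be $k$-sources on $n$ bits with $d_{TV}(\mathcal D_\mu,\mathcal D_\nu)\le\varepsilon\le1/(2n)$.*

*(i) If $\varepsilon=0$, then $\mathrm{Tran}(\mu,\nu)=O(\log^4(2k))$.*

*(ii) In general,*
$$\mathrm{Tran}(\mu,\nu)=O\left(\log^4(2nk)\left(1+\sqrt{\frac{n\log(2nk)}{\log(1/\varepsilon)}}\right)\right).$$

*(iii) For every $w\in[-1,1]^n$,*
$$\mathrm{Tran}_w(\mu,\nu)=O\left(\sqrt{\log(2k)}+\sqrt{\frac n{\log(1/\varepsilon)}}\right).$$

**Comparison to the power case.** Part (b) below is a standard moment-matching example, as in [VKVK19]. Part (a) shows that product sources, unlike power sources, force a dependence on $k$.

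**Proposition 2.** *Let $\mathbf 1$ be the all-ones vector.*

*(a) If $2\le k\le2^n$, there are $k$-sources with $\mathcal D_\mu=\mathcal D_\nu$, $\mathrm{Tran}=\frac12\lfloor\log_2k\rfloor$ and $\mathrm{Tran}_{\mathbf 1}=\Omega(\sqrt{\log k})$.*

*(b) For each integer $1\le r\le\min(n,k-1)$, there are power $k$-sources with $d_{TV}(\mathcal D_\mu,\mathcal D_\nu)\le2^{1-r}$ and $\mathrm{Tran}_{\mathbf 1}=\Omega(\sqrt{n/r})$.*

So whenever $2+\log_2(1/\varepsilon)\le k\le2^n$, part (iii) of the theorem is optimal up to a constant, and part (ii) is optimal up to logarithmic factors.

**Corollary 3.** *From $M\ge C(nk)^4$ samples of an arbitrary $k$-source $\mu$, where $C$ is an absolute constant, one can find a $k$-source $\nu$ such that, with probability at least $0.99$,*
$$\frac1n\mathrm{Tran}(\mu,\nu)=O\left(\log^{4.5}(2nk)\left(\frac1n+\frac1{\sqrt{n\log M}}\right)\right).$$

Apart from the logarithmic factor, this is the rate proved for the power case in [VKVK19]. Proposition 2 and Corollary 3 are proved in the appendix.

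## 3 Construction

**Further definitions.** For $a,b\in[0,1]$,
$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}\le1-\tfrac12(a-b)^2.\tag{2}$$
Indeed, if $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$, the left side is $\cos(\alpha-\beta)$, and $|a-b|\le|\sin(\alpha-\beta)|$.

For $A\subseteq[n]$, estimate $x$ by the point of $K$ that maximizes the likelihood of $X_A$, breaking ties in a fixed order. Let $q^A_c(x)$ be the probability that the estimate is $c$ when the bits have means $x$. These functions are multilinear in $x_A$, are nonnegative on the cube, and sum to $1$ over $c\in K$. For $x\in K$, an outcome that selects $c$ is at least as likely under $c$ as under $x$. Its probability under $x$ is then at most the geometric mean of the two likelihoods. Summing over outcomes and using (2),
$$q_c^A(x)\le\exp\left(-\tfrac12\|x_A-c_A\|_2^2\right)\qquad(x,c\in K).\tag{3}$$

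**Strategy.** We build test functions adapted to $K$ on which $\sigma$ is small. Some bits are spent on locating $x$ roughly, and the others resolve it more finely. This division of labor also appears in local moment matching [HJW18].

### 3.1 Complex synthetic bits

Let $\omega_1,\dots,\omega_n$ be independent copies of $2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/2\pi$ on $[-\pi,\pi]$. (The joint density is a classical Riesz product.) Then $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^r=0$ for $r\ge2$. Given a prediction $c$ of $x$, define
$$Z_c(x)=c+\omega\odot(x-c).$$
Its mean is $x$, and its error is $(\omega-\mathbf 1)\odot(x-c)$.

**Lemma 4.** *If $\Phi$ is entire on $\mathbb C^n$, then $x\mapsto\mathbb E\Phi(Z_c(x))$ is multilinear.*

*Proof.* Expand $\Phi$ in a power series about $c$. The series converges uniformly on bounded sets, and the expectation annihilates every monomial that has an exponent of at least $2$. ∎

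To bound complex errors we use, for $s\ge0$ and $\xi\in\mathbb C$,
$$e^{s|\xi|}\le\sum_\pm\left(e^{\pm\sqrt2s\,\mathrm{Re}\,\xi}+e^{\pm\sqrt2s\,\mathrm{Im}\,\xi}\right).\tag{4}$$

### 3.2 A single score

We begin with part (iii), which needs only the synthetic bits. Given $x\in[0,1]^n$, generate $Z\in\mathbb C^n$ one coordinate at a time. At step $i$, let $c_i$ be the posterior mean of the $i$-th coordinate, given the bits revealed so far, under the uniform prior on $K$. (If those bits are impossible under every point of $K$, put $c_i=1/2$.) Then toss a fair coin.

- On heads, reveal a bit $X_i$ with mean $x_i$, and set $Z_i=c_i$.
- On tails, reveal nothing, and set $Z_i=c_i+2\omega_i(x_i-c_i)$.

For entire $\Phi$, the function $x\mapsto\mathbb E\Phi(Z)$ is multilinear. To see this, fix the coins and the revealed bits, which fixes $c$. The probability of those bits is multilinear in the heads coordinates. By Lemma 4, the conditional expectation is a multilinear function of the tails coordinates alone.

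**Lemma 5.** *Let $\xi=\langle w,Z-x\rangle$ and $0<s\le1/16$. Then $\mathbb Ee^{s|\xi|}\le4e^{16s^2n}$ for all $x\in[0,1]^n$, and $\mathbb Ee^{s|\xi|}\le4N^{64s^2}$ for $x\in K$.*

*Proof.* Put $\Gamma=\sum_i(x_i-c_i)^2\le n$, and let $Y$ be one of $\pm\mathrm{Re}\,\xi,\pm\mathrm{Im}\,\xi$. Then $Y$ is a sum of martingale differences. Given the past, the $i$-th lies in an interval of length $8|x_i-c_i|$. Hoeffding's lemma gives $\mathbb Ee^{aY-8a^2\Gamma}\le1$ for every real $a$. With (4), this proves the first bound.

For the second we use the standard Hellinger supermartingale of Bayesian prediction. Let $x\in K$, and let $\Pi_i\le1$ be the posterior mass of $x$ after step $i$. By (2), the conditional expectation of $(\Pi_{i-1}/\Pi_i)^{1/2}$ is at most $1-(x_i-c_i)^2/4$. Therefore
$$\mathbb Ee^{\Gamma/4}\le\mathbb E\bigl[\Pi_n^{-1/2}e^{\Gamma/4}\bigr]\le\Pi_0^{-1/2}\le\sqrt N.$$
If $128a^2\le1$, the Cauchy–Schwarz and Jensen inequalities give
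$$\mathbb Ee^{aY}\le\bigl(\mathbb Ee^{2aY-32a^2\Gamma}\bigr)^{1/2}\bigl(\mathbb Ee^{32a^2\Gamma}\bigr)^{1/2}\le N^{32a^2}.$$
Take $a=\sqrt2s$ and apply (4). ∎

*Proof of Theorem 1(iii).* Put $s=\frac1{16}\min\{(\ln3k)^{-1/2},\sqrt{L/n}\}$. By Kantorovich duality, it suffices to show that $\sigma(\phi(\langle w,\cdot\rangle))=O(1/s)$ for every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$.

Let $J$ be Jackson's kernel, the probability density proportional to $(\sin(v/4)/v)^4$. It is entire, and $|J(v)|=O(e^{|\mathrm{Im}\,v|}(1+|v|)^{-4})$. Hence
$$f(v)=\int_{\mathbb R}\phi(u)\,\tfrac s2J\bigl(\tfrac s2(v-u)\bigr)\,du$$
is entire, and $|f-\phi|=O(1/s)$ on $\mathbb R$. Its derivative is the same integral with $\phi'$ in place of $\phi$, so $|f'(v)|=O(e^{s|\mathrm{Im}\,v|/2})$. For real $v$ and complex $\xi$ it follows that
$$|f(v+\xi)-\phi(v)|=O\bigl(1/s+|\xi|e^{s|\xi|/2}\bigr)=O\bigl(e^{s|\xi|}/s\bigr).$$

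The function $P(x)=\mathrm{Re}\,\mathbb Ef(\langle w,Z\rangle)$ is multilinear. By Lemma 5, it is within $O(1/s)$ of $\phi(\langle w,x\rangle)$ on $K$, and $\|P\|\le n+O(e^{16s^2n}/s)$. Since $\varepsilon n\le1$ and $\varepsilon e^{16s^2n}\le1$, inequality (1) gives $\sigma(P)=O(1/s)$. ∎

### 3.3 The whole source

Parts (i) and (ii) will follow from a tail bound.

**Theorem 6.** *Let $0<\eta\le1$, $\varepsilon\le\eta/2$ and $\Lambda=\ln(100nk/\eta)$. There is a coupling of $\mu$ and $\nu$ under which, with probability at least $1-\eta$,*
$$\|x-x'\|_1=O\Bigl(\Lambda^4\bigl(1+\sqrt{n\Lambda/L}\bigr)\Bigr).$$

Note that $\Lambda\ge4.6$ and $N\le e^\Lambda/50$. Until Section 4.4 we assume $L\ge10\Lambda^3$, and we set
$$p=\frac1\Lambda,\qquad\delta=\min\Bigl\{1,\sqrt{\tfrac L{2n\Lambda}}\Bigr\},\qquad\lambda=\frac{\delta p}{6\cdot10^4},$$
$$D=\lceil4\Lambda^2\rceil,\qquad t=\frac\lambda{2D},\qquad R=\frac{36\Lambda}t+12\Lambda.$$
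Then $\delta\ge1/n$ and $R=O(\Lambda^4/\delta)$.

Fix a nonempty $S\subseteq K$. Let $S^R$ be the set of points of $K$ within $\ell_1$ distance $R$ of $S$. Our aim is Hall's condition $\mu(S)\le\nu(S^R)+\eta$. We first divide the observables into three groups. The proof of the next lemma is in the appendix.

**Lemma 7.** *There is a partition $[n]=A\cup B\cup T$ such that every difference $y$ of two points of $K$ satisfies*
$$\|y_A\|_2^2\ge\tfrac16\|y\|_2^2-2\Lambda,\qquad\min\{\|y_B\|_1,\|y_T\|_1\}\ge\tfrac16\|y\|_1-2\Lambda.$$

Group $A$ supplies the prediction, and we write $q_c=q_c^A$. Group $B$ supplies the synthetic bits. Group $T$ is reserved for gluing.

**A holomorphic indicator of $S$.** For each pair of distinct $x,x'\in K$, take the two vectors $\pm\mathrm{sign}(x_B-x'_B)$, extended by zero outside $B$. Call the resulting set $\mathcal W$, so that $|\mathcal W|\le N^2$. The seminorm $|z|_{\mathcal W}=\max_{w\in\mathcal W}|\langle w,z\rangle|$ on $\mathbb C^n$ is at most $\|z\|_1$, and it equals $\|z_B\|_1$ on differences of points of $K$.

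On the tube $\Omega=\{z:t\,|\mathrm{Im}\,z|_{\mathcal W}<1\}$, define
$$G_a(z)=\sum_{w\in\mathcal W}e^{t\langle w,z-a\rangle},\qquad U(z)=e^{3\Lambda}\sum_{a\in S}\frac1{G_a(z)},\qquad F(z)=\frac{U(z)}{1+U(z)}.$$
Each exponential lies in the sector $\{v\ne0:|\arg v|<1\}$, which is closed under sums and reciprocals. So $G_a$ and $U$ lie in this sector, $F$ is holomorphic on $\Omega$, and
$$|F|\le\min\{1,|U|\},\qquad|1-F|\le\min\{1,1/|U|\}.\tag{5}$$
In particular $0\le\mathrm{Re}\,F\le1$. Set $F=0$ outside $\Omega$. Note that $F$ depends only on $z_B$.

**The test function.** Put
$$g_c(x)=\mathrm{Re}\,\mathbb EF(Z_c(x)),\qquad g=\sum_{c\in K}q_cg_c.$$
Then $0\le g\le1$. If $F$ were entire, $g$ would be multilinear.

## 4 Analyzing the construction

We show that $g$ separates $S$ from $K\setminus S^R$, that each $g_c$ is locally close to a multilinear polynomial, and that this makes $\sigma(g)$ small. The last step relies on a localization bound proved in Section 5.

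### 4.1 The test function separates

Write $\psi_c(x)=\exp(-\|x-c\|_2^2/24)$.

**Lemma 8.** *For $x,c\in K$,*
$$q_c(x)\,\mathbb E\exp\bigl(\lambda|Z_c(x)-x|_{\mathcal W}\bigr)\le e^{3\Lambda}\psi_c(x).$$

*Proof.* By (3) and Lemma 7, $q_c(x)\le\exp(\Lambda-\|x-c\|_2^2/12)$. The real and imaginary parts of $\omega_i-1$ have mean zero and lie in intervals of length $4$. By Hoeffding's lemma, (4), and a sum over $\mathcal W$, the expectation is at most $4N^2\exp(4\lambda^2\|x-c\|_2^2)$. Finally, $4N^2\le e^{2\Lambda}$ and $4\lambda^2\le1/24$. ∎

**Lemma 9.** *We have $g\ge1-2e^{-\Lambda}$ on $S$, and $g\le2e^{-\Lambda}$ on $K\setminus S^R$.*

*Proof.* Fix $x\in K$. Draw $c$ with probability $q_c(x)$ and put $z=Z_c(x)$, so that $g(x)=\mathbb E\,\mathrm{Re}\,F(z)$. By Lemma 8 and Markov's inequality,
$$\Pr\bigl[t|z-x|_{\mathcal W}\ge1\bigr]\le Ne^{3\Lambda-2D}\le e^{-\Lambda}.$$
Suppose that $t|z-x|_{\mathcal W}<1$, which implies $z\in\Omega$.

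If $x\in S$, then $|G_x(z)|\le eN^2$. Hence $\mathrm{Re}\,U(z)\ge e^{3\Lambda}\cos(1)/(eN^2)\ge e^\Lambda$, and (5) gives $|1-F(z)|\le e^{-\Lambda}$.

If $x\notin S^R$, then for each $a\in S$, Lemma 7 gives $w\in\mathcal W$ with $t\langle w,x-a\rangle\ge6\Lambda$. Hence $|G_a(z)|\ge\cos(1)e^{6\Lambda-1}$, and $|F(z)|\le|U(z)|\le6Ne^{-3\Lambda}\le e^{-\Lambda}$. ∎

### 4.2 The test function is locally multilinear

**Lemma 10.** *For all $b,c\in K$ there is a real polynomial $Q_{cb}$, multilinear in $x_B$, such that $\|Q_{cb}\|\le4n^D$ and*
$$q_c(x)\,|g_c(x)-Q_{cb}(x)|\le3e^{3\Lambda-D}\,e^{\lambda\|x-b\|_1}\,\psi_c(x)\qquad(x\in K).$$

*Proof.* Let $F_b$ be the Taylor polynomial of $F$ at $b$, with the terms of degree less than $D$. Take any $z\in\mathbb C^n$ and put $v=t|z-b|_{\mathcal W}$. The function $s\mapsto F(b+s(z-b))$ is holomorphic and bounded by $1$ on $|s|<1/v$. By Cauchy's estimate, its $d$-th Taylor coefficient has modulus at most $v^d$.

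If $v\le1/2$, this gives $|F(z)-F_b(z)|\le2v^D$. If $v>1/2$, it gives $|F(z)-F_b(z)|\le1+\sum_{d<D}v^d\le3(2v)^D$. Since $2v\le e^{2v-1}$, for every $z$ we have
$$|F(z)-F_b(z)|\le3(2v)^D\le3e^{-D}\exp\bigl(\lambda|z-b|_{\mathcal W}\bigr).\tag{6}$$

Let $Q_{cb}(x)=\mathrm{Re}\,\mathbb EF_b(Z_c(x))$, which is multilinear in $x_B$ by Lemma 4. The error bound follows from (6), Lemma 8, and
$$|Z_c(x)-b|_{\mathcal W}\le|Z_c(x)-x|_{\mathcal W}+\|x-b\|_1.$$
For any $x\in[0,1]^n$ we have $|Z_c(x)-b|_{\mathcal W}\le3n$. So (6) also gives $\|Q_{cb}\|\le1+3(6tn)^D\le4n^D$. ∎

### 4.3 Gluing

The polynomial $Q_{cb}$ depends on $b$, so we cannot yet apply (1). The following theorem, proved in Section 5, lets us use one $b$ at a time.

**Theorem 11.** *Let $T\subseteq[n]$, $c\in[0,1]^n$, $1/n\le\delta\le1$ and $0<p\le1/\ln(6n)$. There is a random real polynomial $P$, multilinear in $x_T$, with these properties.*

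*(a) Every finitely supported real signed measure $\tau$ satisfies $|\tau(1)|^p\le\mathbb E|\tau(P)|^p$.*

*(b) With $V=\psi_c|P|$, all $x,b\in[0,1]^n$ satisfy*
$$\mathbb E\bigl(V(x)V(b)\bigr)^{p/2}\le2\exp\bigl(-10^{-4}\delta p^2\|x_T-b_T\|_1\bigr).$$

*(c) $\mathbb E\|P\|^p\le\exp(\delta^2n)$.*

**Lemma 12.** $|\sigma(g)|\le Ne^{-\Lambda}$.

*Proof.* Fix $c\in K$ and let $\tau(x)=\sigma(x)q_c(x)g_c(x)$. It suffices to show that $|\tau(1)|\le e^{-\Lambda}$.

Draw $P$ from Theorem 11, and let $b^*$ maximize $V$ over $K$. The factors of $q_cQ_{cb^*}P$ depend on the disjoint groups $A,B,T$, so their product is multilinear. By (1),
$$|\sigma(q_cQ_{cb^*}P)|\le8\varepsilon n^D\|P\|.$$
We bound the rest of $\tau(P)$ by Lemma 10, using $|\sigma(x)|\le1$ and $V(x)\le\sqrt{V(x)V(b^*)}$:
$$|\tau(P)|\le8\varepsilon n^D\|P\|+3e^{3\Lambda-D}\sum_{x,b\in K}e^{\lambda\|x-b\|_1}\sqrt{V(x)V(b)}.$$
Raise this to the power $p$, which is subadditive, and take expectations. Since $10^{-4}\delta p^2=6p\lambda$, Theorem 11 gives
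$$|\tau(1)|^p\le(8\varepsilon n^D)^pe^{\delta^2n}+(3e^{3\Lambda-D})^p\sum_{x,b\in K}2\exp\Bigl(p\lambda\bigl(\|x-b\|_1-6\|x_T-b_T\|_1\bigr)\Bigr).$$

The first term vanishes if $\varepsilon=0$. Otherwise we use $8n^D\le e^{\Lambda D}$, $\delta^2n\le L/(2\Lambda)$ and $L\ge10\Lambda^3$ to bound it by
$$\exp\bigl(D-L/(2\Lambda)\bigr)\le\exp(1-\Lambda^2)\le e^{-5}.$$

In the second term, Lemma 7 bounds each summand by $2e^{12\lambda}\le3$, so the sum is at most $3N^2\le e^{2\Lambda}$. Its prefactor is at most $e^{4-4\Lambda}$. The second term is therefore at most $e^{4-2\Lambda}\le e^{-5}$.

Thus $|\tau(1)|^p\le e^{-1}$, which says that $|\tau(1)|\le e^{-\Lambda}$. ∎

### 4.4 Obtaining the coupling

We use the finite case of Strassen's theorem [Str65]: if $\mu(S)\le\nu(S^R)+\eta$ for every $S\subseteq K$, then some coupling has $\Pr[\|x-x'\|_1>R]\le\eta$.

*Proof of Theorem 6.* Suppose $L\ge10\Lambda^3$. For every nonempty $S$, Lemmas 9 and 12 give
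$$\mu(S)\le\mu(g)+2e^{-\Lambda}\le\nu(S^R)+(N+4)e^{-\Lambda}\le\nu(S^R)+\eta.$$
Strassen's theorem applies, and $R=O(\Lambda^4/\delta)$ has the required size.

Suppose instead that $L<10\Lambda^3$. Couple the two experiments so that their observable bits agree with probability at least $1-\varepsilon$. In each, form the maximum likelihood estimate in $K$ from all $n$ bits. By (3), it is within Euclidean distance $2\sqrt\Lambda$ of the true atom, except with probability $Ne^{-2\Lambda}$. So $\|x-x'\|_1\le4\sqrt{n\Lambda}$ except with probability $\varepsilon+2Ne^{-2\Lambda}\le\eta$. This suffices, because $\Lambda^4/\sqrt L\ge1$. ∎

*Proof of Theorem 1(ii).* Apply Theorem 6 with $\eta=1/n$, and use $\|x-x'\|_1\le n$ on the exceptional event. ∎

It remains to remove $n$ when $\varepsilon=0$. Call a nonzero signed measure on $K$ a *circuit* if it annihilates all multilinear polynomials and has minimal support among such measures. The next lemma is due to Lovitz and Petrov [LP23]. A short proof is in the appendix.

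**Lemma 13.** *If a circuit has $r$ atoms, at most $r-2$ coordinates are nonconstant on its support.*

*Proof of Theorem 1(i).* Every nonzero vector in a subspace of $\mathbb R^K$ is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [Roc69]. Hence $\sigma=\sum_j\sigma_j$ for circuits $\sigma_j$, with positive and negative parts satisfying $\sigma^\pm=\sum_j\sigma_j^\pm$.

Since $\sigma_j(1)=0$, the measures $\sigma_j^\pm$ have a common mass $a_j$, and $\sum_ja_j\le1$. The measures $\sigma_j^\pm/a_j$ are $k$-sources with the same observable distribution. By Lemma 13, deleting constant coordinates leaves at most $2k-2$ bits. Part (ii) then couples them at cost $O(\log^4(2k))$. Combine these couplings with weights $a_j$, and leave the common mass $\min(\mu,\nu)$ in place. ∎

## 5 The core localization bound

We now prove Theorem 11. Property (a) is a fractional-moment analogue of the fact that the Mahler measure of a polynomial dominates its leading coefficient. Property (b) plays the role that fast decreasing polynomials [IT90] play in one variable.

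We start with a single factor. Let $a$ be uniform on $[-1,1]$, and put
$$\ell(u)=(1+p)^{1/p}(u-a).$$
Note that $p<1$ and $1\le(1+p)^{1/p}\le e$.

**Lemma 14.** *For every real $u$, $\;1\le\mathbb E|\ell(u)|^p\le1+pu^2$.*

*Proof.* The expectation is $h(u)=\frac{1+p}2\int_{u-1}^{u+1}|s|^p\,ds$. This function is even and increasing on $[0,\infty)$, with $h(0)=1$. That proves the lower bound.

For $|u|\le1$ we have $h(u)=\sum_{r\ge0}\binom{1+p}{2r}u^{2r}$, and all the coefficients are nonnegative. Hence
$$h(u)\le1+(h(1)-1)u^2=1+(2^p-1)u^2\le1+pu^2.$$
For $|u|>1$, Jensen's inequality gives
$$h(u)\le(1+p)|u|^p\le(1+p)\bigl(1+p(|u|-1)\bigr)\le1+p(2|u|-1)\le1+pu^2.\qquad∎$$

The next lemma gains a term that is *linear* in $|u-v|$. Observing an ordinary bit gains only a quadratic term, as in (2). The extra gain comes from the event that the root $a$ falls between $u$ and $v$.

**Lemma 15.** *For all real $u,v$,*
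$$\mathbb E|\ell(u)\ell(v)|^{p/2}\le1+p(u^2+v^2)-\frac{p^2}{200}\Bigl(|u-v|-\frac1n\Bigr).$$

*Proof.* Put $d=|u-v|$ and $\Delta=\frac12\mathbb E\bigl(|\ell(u)|^{p/2}-|\ell(v)|^{p/2}\bigr)^2$. By Lemma 14, the left side is at most
$$1+\tfrac p2(u^2+v^2)-\Delta.$$
If $\max(|u|,|v|)>1$, then $d\le2(u^2+v^2)$, and the claim follows from $\Delta\ge0$. It also follows from $\Delta\ge0$ if $d\le1/n$.

Otherwise $u,v\in[-1,1]$ and $d^p\ge n^{-p}\ge1/e$. With probability $d/4$, the root $a$ lies in one of the two outer quarters of the segment between $u$ and $v$. Then one of $|u-a|,|v-a|$ is at least $3d/4$, and the other is at most a third as large. By concavity, $1-3^{-p/2}\ge0.4p$. Therefore
$$\Delta\ge\frac12\cdot\frac d4\cdot\Bigl(\frac{3d}4\Bigr)^p(0.4p)^2\ge\frac{0.015}e\,p^2d\ge\frac{p^2d}{200}.\qquad∎$$

*Proof of Theorem 11.* Put $\theta=\delta^2/48$. Independently for each $i\in T$, let $P_i(x)=\ell_i((x_i-c_i)/\delta)$ with probability $\theta$, where $\ell_i$ is a fresh copy of $\ell$, and let $P_i=1$ otherwise. Set $P=\prod_{i\in T}P_i$.

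(a) Suppose $\tau(1)\ne0$. Since $P_i$ is affine, $\tau(P_i)=\tau(1)P_i(\bar x)$, where $\bar x=\sum_x\tau(x)\,x/\tau(1)\in\mathbb R^n$. The point $\bar x$ may lie outside the cube, but Lemma 14 holds on the whole real line. So
$$\mathbb E|\tau(P_i)|^p\ge|\tau(1)|^p,$$
and this is trivially true when $\tau(1)=0$. Now reveal the factors one at a time. At each step, apply this inequality to $\tau$ multiplied by the factors already revealed.

(b) By Lemma 15 and $1+s\le e^s$,
$$\mathbb E|P_i(x)P_i(b)|^{p/2}\le\exp\left(\frac p{48}\bigl((x_i-c_i)^2+(b_i-c_i)^2\bigr)-\frac{\delta p^2}{9600}|x_i-b_i|+\frac1{9600\,n}\right).$$
Multiply over $i\in T$. The factor $(\psi_c(x)\psi_c(b))^{p/2}$ absorbs the quadratic terms, and $e^{1/9600}\le2$.

(c) We always have $\|P_i\|\le e(1+1/\delta)\le6n$, so $\|P_i\|^p\le e$. Hence $\mathbb E\|P\|^p\le(1+\theta(e-1))^n\le\exp(\delta^2n)$. ∎

## Appendix A: Miscellaneous proofs

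*Proof of Lemma 7.* Assign each coordinate to $A$, $B$ or $T$ uniformly and independently. For $v\in[0,1]^n$, the inequality $1-e^{-v_i}\ge v_i/2$ gives
$$\mathbb E\exp\Bigl(-\sum_{i\in A}v_i\Bigr)\le\exp\Bigl(-\tfrac16\sum_iv_i\Bigr).$$
So $\sum_{i\in A}v_i<\frac16\sum_iv_i-2\Lambda$ has probability at most $e^{-2\Lambda}$, and likewise for $B$ and $T$. Take $v_i=y_i^2$ for $A$, and $v_i=|y_i|$ for $B$ and $T$. There are at most $3N^2<e^{2\Lambda}$ events to avoid. ∎

*Proof of Lemma 13.* Let $\tau$ be a circuit with support $K'$. For $I\subseteq[n]$, let $\mathcal U_I\subseteq\mathbb R^{K'}$ consist of the restrictions of polynomials multilinear in $x_I$. By minimality, the annihilator of $\mathcal U_{[n]}$ is spanned by $\tau$, so $\dim\mathcal U_{[n]}=r-1$.

Start from $I=\emptyset$, where the dimension is $1$, and add coordinates to $I$ as long as one of them increases $\dim\mathcal U_I$. At the end, $|I|\le r-2$ and $x_i\mathcal U_I\subseteq\mathcal U_I$ for every $i\notin I$. Hence $\mathcal U_I=\mathcal U_{[n]}$. For $i\notin I$, the measure $x_i\tau$ annihilates this space, so it is a multiple of $\tau$. Thus $x_i$ is constant on $K'$. ∎

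*Proof of Proposition 2.* (a) Let $d=\lfloor\log_2k\rfloor$. Take $\mu$ to be the point mass at $\frac12\mathbf 1$, and $\nu$ to be uniform on $\{0,1\}^d\times\{\frac12\}^{n-d}$. Both generate the uniform distribution. We have $\mathrm{Tran}=d/2$ and $\mathrm{Tran}_{\mathbf 1}=\mathbb E|\mathrm{Bin}(d,\frac12)-d/2|=\Omega(\sqrt d)$.

(b) Let $j$ be uniform on $\{0,\dots,2r-1\}$, and put $u=\cos(\pi j/r)$ and $u'=\cos(\pi(j+\frac12)/r)$. These variables take $r+1$ and $r$ values. Their moments of degree less than $2r$ agree, because both grids integrate trigonometric polynomials of such degree exactly. With probability at least $1/3$ we have $|u'|\le1/\sqrt2$, and then $u'$ is at distance $\Omega(1/r)$ from every value of $u$.

Let $\beta=\sqrt{r/(en)}$, and let $\mu,\nu$ be the laws of $\frac12(1+\beta u)\mathbf 1$ and $\frac12(1+\beta u')\mathbf 1$. Then $\mathrm{Tran}_{\mathbf 1}=\Omega(n\beta/r)=\Omega(\sqrt{n/r})$. The Fourier coefficients $\mathbb E\prod_{i\in I}(2X_i-1)$ agree for $|I|<2r$, and otherwise differ by at most $2\beta^{|I|}$. By Cauchy–Schwarz and Parseval,
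$$(2d_{TV})^2\le4\sum_{d\ge2r}\binom nd\beta^{2d}\le4\sum_{d\ge2r}(r/d)^d\le8\cdot4^{-r}.\qquad∎$$

*Proof of Corollary 3.* Put $\varepsilon=M^{-1/4}$, which is at most $1/(2n)$ for $C\ge16$. Rounding the parameters gives a family $\mathcal F$ of $k$-sources, with $\log|\mathcal F|=O(nk\log(nk/\varepsilon))$, whose observable distributions form an $\varepsilon/6$-cover in total variation. With probability $0.99$, the minimum distance estimator [DL01] returns a member of $\mathcal F$ whose error is at most three times the best in $\mathcal F$ plus $O(\sqrt{\log|\mathcal F|/M})$. For large $C$ this is at most $\varepsilon$. Apply Theorem 1(ii). ∎
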